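# Minimax rates for discriminant analysis of separated classes with Gaussian errors in variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discriminant analysis from two samples of size $n$ observed with additive $N(0,\sigma^2I_d)$ errors. The dimension is fixed, the parameters are known, and the excess risk is measured on a compact set. Loustau and Marteau obtained polynomial rates for ordinary smooth errors and expected slow rates for super-smooth ones. We determine how much the strongest margin assumption can recover in the Gaussian case.

If the regions where each class dominates are at distance $\Delta$, the minimax excess risk is $\exp(-(\Delta/\sigma)\sqrt{\log n})$, up to a power of $\log n$. If the classes are linearly separable with gap $\Delta$ and the labels are exchanged with a known probability $\rho\in(0,1/2)$, it is
$$\exp\Big(-(1+o(1))\sqrt{8\Delta/(3\pi\sigma)}\,(\log n)^{3/4}\Big),$$
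and a second-order term determines it up to a power of $\log n$. For $\rho=0$ the exponent $3/4$ persists, and we locate the constant within a factor $1.16$. For inputs in a ball of radius larger than $\Delta$, the logarithm of the risk is of order $-\log n/\log\log n$. None of these rates is polynomial.

## 1. Introduction

Consider two independent i.i.d. samples $X^{(1)}_1,\dots,X^{(1)}_n$ and $X^{(2)}_1,\dots,X^{(2)}_n$ in $\mathbb R^d$, with densities $f$ and $g$ with respect to a measure $Q$. A classifier is a subset $G$ of a compact set $K$. Its Bayes risk is
$$R_K(G)=\frac12\Big[\int_{K\setminus G}f\,dQ+\int_Gg\,dQ\Big],$$
which is smallest at $G_K^\star=\{x\in K:f(x)\ge g(x)\}$. With errors in variables, $G_K^\star$ has to be learned from
$$Z_j^{(i)}=X_j^{(i)}+\varepsilon_j^{(i)},\qquad j=1,\dots,n,\quad i=1,2.\tag{1.1}$$

Without errors, the rate of the excess risk depends on a complexity parameter and on the margin parameter $\alpha$ of Mammen and Tsybakov [14]; see also [2, 15]. Loustau and Marteau [13] brought this theory to model (1.1). They assume that $f-g$ is $\gamma$-Hölder and that the characteristic function of the noise decays polynomially, with exponents $\beta_1,\dots,\beta_d$. They obtain the rate
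$$n^{-\gamma(\alpha+1)/(\gamma(2+\alpha)+d+2\sum_i\beta_i)}.$$
It is a lower bound for $\alpha\le1$ and a specially constructed $Q$, and an upper bound when $Q$ has a smooth density bounded from below. Extensions to other losses and to boundary fragments are given in [11, 12], again for ordinary smooth noise.

Gaussian errors are set aside in [13], with the comment that they lead to slow rates. Indeed, Gaussian deconvolution over Hölder classes has logarithmic rates [7, 8]. A margin assumption, however, raises the estimation error to the power $1+\alpha$, and [13] singles out $\alpha=+\infty$ as the most favorable case. One may therefore hope for polynomial rates at that endpoint. As noted in [12], $\alpha=+\infty$ conflicts with continuity of $f-g$ when $Q$ is the Lebesgue measure. For a general $Q$ the two are compatible, and they describe classes separated by a gap.

We show that polynomial rates are out of reach even then, and we find the rates that replace them.

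- For a gap of width $\Delta$ and arbitrary shape, the minimax rate is $\exp(-(\Delta/\sigma)\sqrt{\log n})$, up to a power of $\log n$. For $\gamma\le1$, this is also the rate for the worst $Q$ in the model of [13], when the margin assumption holds on $\mathbb R^d$ with $\alpha=+\infty$.
- A linear Bayes boundary alone does not improve this rate. If $d\ge2$, disjoint supports alone do not improve it either.
- The two properties together change $(\log n)^{1/2}$ into $(\log n)^{3/4}$. This survives label noise of a known constant rate $\rho<1/2$. For $\rho>0$ we determine the risk up to a power of $\log n$.

To our knowledge, no minimax rate was known for these problems. Rates between logarithmic and polynomial occur in deconvolution of super-smooth densities [4], but our upper bounds assume no smoothness. Recovering a convex support from Gaussian-contaminated data is only possible at logarithmic rates in Hausdorff distance [3]. Learning with analytic losses from noisy inputs is studied in [5], where the guarantees concern those losses.

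Several of our tools are borrowed. We remove the noise by the complex-shift identity of Stefanski [18]. Our first classifier uses the continuous Dolph–Chebyshev window [19]. The second is a maximum-depth rule in the spirit of [9], with the label correction of [16]. Complex analysis is used for two-point problems in mixture models in [17], and our treatment of bounded inputs follows the moment-matching method of [10, 20, 21]. The main new ingredients are the two matching constructions for linearly separable classes: a loss function built from an outer function, and a least favorable pair obtained by contour integration.

Section 2 presents the model and the lower bounds. Section 3 gives the classifiers and the upper bounds, and treats bounded inputs. Section 4 discusses what remains open. The proofs are in Section 5, and two elementary lemmas are in the Appendix.

## 2. Lower bounds

### 2.1. Model setting

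Throughout, $K$ is compact with nonempty interior and $\ell=\log n$. Let $P_1=fQ$ and $P_2=gQ$ be the laws of the two classes. Write $\nu=P_1-P_2=\nu^+-\nu^-$ for the Jordan decomposition of their difference. Twice the excess risk of $G\subset K$ is
$$d_\nu(G)=\nu^+(K\setminus G)+\nu^-(G),$$
which is the quantity $d_{f,g}(G,G^\star_K)$ of [13]. For a class $\mathcal F$ of pairs $(P_1,P_2)$, set
$$\mathcal R_n(\mathcal F)=\inf_{\hat G}\sup_{(P_1,P_2)\in\mathcal F}\mathbb E\,d_\nu(\hat G),$$
where the infimum is over all classifiers based on (1.1).

**Noise assumption.** The errors are i.i.d. $N(0,\sigma^2I_d)$, independent of the inputs, and $\sigma>0$ is known. Their density is denoted by $\eta$.

The next two conditions are those of [13], with the margin in its strongest form.

**Strong margin assumption.** For a given $t_0>0$, $|f-g|\ge t_0$ holds $Q$-almost everywhere on $\mathbb R^d$.

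**Plug-in assumption.** $f-g\in\Sigma(\gamma,L)$. That is, at any $y$, the function differs by at most $L\|y-x\|^\gamma$ from its Taylor polynomial at $x$, taken to the largest degree strictly below $\gamma$.

We call $\mathcal F_\infty(Q)$ the set of pairs satisfying both. It is contained in the class of [13] for every finite $\alpha$. As in the lower bound of [13], the density of $Q$ is not bounded from below. If $\gamma\le1$, the sets $\{f-g\ge t_0\}$ and $\{f-g\le-t_0\}$ are at distance at least $(2t_0/L)^{1/\gamma}$. This leads to a condition in which $Q$ does not appear.

**Separation assumption.** The supports of $\nu^+$ and $\nu^-$ are at distance at least $\Delta>0$.

We write $\mathcal S(\Delta)$ for the set of all such pairs of probability measures. A classical subclass consists of linearly separable data with random label noise [1].

**Linear separation assumption.** For a given $\rho\in[0,1/2)$,
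$$P_1=(1-\rho)P_++\rho P_-,\qquad P_2=\rho P_++(1-\rho)P_-.\tag{2.1}$$
Here $P_+$ and $P_-$ are probability measures carried by $\{\langle u,x\rangle\ge t+\Delta\}$ and $\{\langle u,x\rangle\le t\}$ respectively, for some unknown unit vector $u$ and real number $t$.

This class is denoted by $\mathcal L(\Delta,\rho)$. Since $\nu=(1-2\rho)(P_+-P_-)$, it is contained in $\mathcal S(\Delta)$.

The constants $c,C>0$ may depend on all the fixed parameters, but not on $n$. All bounds are stated for $n$ large enough and under the Noise assumption.

### 2.2. Lower bounds for separated classes

**Theorem 1.** *For every $d\ge1$,*
$$\mathcal R_n(\mathcal S(\Delta))\ge c\exp\Big(-\frac\Delta\sigma\sqrt{\log n}\Big).$$
*The bound remains valid on each of the following subclasses:*

*(a) the pairs for which $\nu^+$ and $\nu^-$ lie on opposite sides of a slab of width $\Delta$;*

*(b) if $d\ge2$, the pairs for which the supports of $P_1$ and $P_2$ are at distance at least $\Delta$.*

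The difficulty comes from a light cluster whose label is to be decided. Mass at distance $\Delta$ or more, on both sides of the cluster, can cancel it at all the frequencies that survive the noise. Under linear separation, the mass of each class lies on one side only, and cancellation is much more costly. Put
$$\kappa=\sqrt{\frac{8\Delta}{3\pi\sigma}},\qquad \Lambda_n=\kappa\,\ell^{3/4}-\frac{3\pi\Delta}{20\sigma}\,\kappa\,\ell^{1/4}.\tag{2.2}$$

**Theorem 2.** *Let $d\ge1$. If $0<\rho<1/2$, then*
$$\mathcal R_n(\mathcal L(\Delta,\rho))\ge c\,e^{-\Lambda_n}.$$
*If $\rho=0$, then*
$$\mathcal R_n(\mathcal L(\Delta,0))\ge c\exp\big(-(1+8/\pi^2)^{1/4}\,\kappa\,\ell^{3/4}\big).$$

Note that $(1+8/\pi^2)^{1/4}<1.16$. In particular, a threshold on the real line cannot be learned at a polynomial rate, even with exact labels and a known gap.

The least favorable laws in both proofs have an atom, but this is not essential. One can run the constructions with $\Delta+2/\ell$ in place of $\Delta$, and then convolve every law with the uniform law on a ball of radius $1/\ell$. This gives absolutely continuous laws, cannot make testing easier, and changes the exponents by $o(1)$.

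## 3. Upper bounds

### 3.1. Two deconvolution classifiers

Dividing the data by $\sigma$, we describe the procedures for $\sigma=1$. Let $\xi$ be a standard Gaussian vector. For an entire function $\varphi$ of at most exponential growth, real at real points, define
$$\varphi^\sharp(z)=\mathbb E\,\varphi(z+i\xi).$$
This function is real at real points. The law of $\varepsilon+i\xi$ is rotation invariant in each complex coordinate, so the mean value property gives the identity of [18]:
$$\mathbb E\,\varphi^\sharp(x+\varepsilon)=\varphi(x).\tag{3.1}$$

**A kernel rule.** Let $T=\sqrt\ell-\Delta-1$ and
$$\varphi(x)=\cos\Big(T\sqrt{x_1^2+\dots+x_d^2-\Delta^2}\Big).$$
This entire function is at least $1$ on the ball of radius $\Delta$, is bounded by $1$ in absolute value outside it, and equals $\cosh(T\Delta)$ at the origin. We set
$$\hat s(x)=\frac1n\sum_{j=1}^n\big[\varphi^\sharp(Z_j^{(1)}-x)-\varphi^\sharp(Z_j^{(2)}-x)\big],\qquad \hat G=\{x\in K:\hat s(x)\ge0\}.\tag{3.2}$$

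**A depth rule.** Under linear separation we need a nonnegative function on $\mathbb R$ that is small on $(-\infty,0]$ and as large as possible at $\Delta$. Let $W=\sqrt\ell/2$. For $\lambda\in\mathbb C\setminus[-iW,iW]$, define
$$S(\lambda)=\frac1\pi\int_{-W}^W\frac{W^2-\omega^2}{\lambda-i\omega}\,d\omega,\qquad \Psi(y)=\frac1{2\pi i}\oint e^{S(\lambda)+\lambda y}\,d\lambda,\qquad\psi=\Psi^2.\tag{3.3}$$
The contour goes once counterclockwise around the segment $[-iW,iW]$. The depth of $x$ in each class is
$$D_\pm(x)=\min_{\|u\|=1}\int\psi(\Delta+\langle u,y-x\rangle)\,P_\pm(dy).$$
Let $\hat P_1,\hat P_2$ be the empirical measures of the two noisy samples. Inverting (2.1), we put
$$\hat P_+=\frac{(1-\rho)\hat P_1-\rho\hat P_2}{1-2\rho},\qquad\hat P_-=\frac{(1-\rho)\hat P_2-\rho\hat P_1}{1-2\rho},$$
and
$$\hat D_\pm(x)=\min_{\|u\|=1}\int\psi^\sharp(\Delta+\langle u,z-x\rangle)\,\hat P_\pm(dz),\qquad\tilde G=\{x\in K:\hat D_+(x)\ge\hat D_-(x)\}.\tag{3.4}$$

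### 3.2. Upper bounds for separated classes

**Theorem 3.** *Let $d\ge1$ and $0\le\rho<1/2$. The rules (3.2) and (3.4) satisfy*
$$\sup_{\mathcal S(\Delta)}\mathbb E\,d_\nu(\hat G)\le C\,\ell^{d/4}\,e^{-(\Delta/\sigma)\sqrt\ell},\qquad\sup_{\mathcal L(\Delta,\rho)}\mathbb E\,d_\nu(\tilde G)\le C\,\ell^{d+3}\,e^{-\Lambda_n}.$$

Thus Theorem 1, and Theorem 2 for $\rho>0$, are sharp up to powers of $\log n$.

The two exponents depend on the noise in different ways. The first is $\Delta$ times the frequency at which the characteristic function falls to $n^{-1/2}$. The second involves all the lower frequencies:
$$\kappa\,\ell^{3/4}=2\Big(\frac\Delta\pi\int_{\mathbb R}\log_+\big(\sqrt n\,e^{-\sigma^2\omega^2/2}\big)\,d\omega\Big)^{1/2}.$$

We now return to the model of [13], in which the classifier may depend on $Q$.

**Corollary 1.** *Let the suprema run over measures $Q$ with a bounded Lebesgue density. If $\gamma\le1$, then*
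$$\sup_Q\mathcal R_n(\mathcal F_\infty(Q))=\exp\Big(-\frac{(2t_0/L)^{1/\gamma}}{\sigma}\sqrt{\log n}+O(\log\log n)\Big).$$
*For every $\gamma>0$, $\ \sup_Q\mathcal R_n(\mathcal F_\infty(Q))\ge\exp(-C\sqrt{\log n})$.*

So no choice of the margin and smoothness parameters gives a polynomial rate uniformly in $Q$. The least favorable $Q$ depends on $n$, as does the one constructed in [13]. Its density is bounded uniformly in $n$.

### 3.3. The case of bounded inputs

The lower bounds above use unbounded inputs. Boundedness improves the rates, but does not make them polynomial. Let $K$ be the closed ball of radius $R>\Delta$ centered at the origin. Let $\mathcal S_R(\Delta)$ and $\mathcal L_R(\Delta,\rho)$ be the subclasses in which both laws are carried by $K$.

**Theorem 4.** *Let $d\ge1$ and $0\le\rho<1/2$, and let $\mathcal F$ be $\mathcal S_R(\Delta)$ or $\mathcal L_R(\Delta,\rho)$. Then*
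$$2\operatorname{artanh}\frac\Delta{2R}-o(1)\ \le\ \frac{\log\log n}{\log n}\,\log\frac1{\mathcal R_n(\mathcal F)}\ \le\ 2\operatorname{artanh}\sqrt{\frac\Delta R}+o(1).$$
*If $d\ge2$ and $\mathcal F=\mathcal S_R(\Delta)$, the middle term converges to $2\operatorname{artanh}(\Delta/(2R))$.*

## 4. Conclusion

Table 1 collects the results. For comparison, without measurement errors a majority vote on cells of diameter less than $\Delta$ has risk $O(n^{-1/2})$ on $\mathcal S(\Delta)$ and $O(n^{-1})$ on $\mathcal L(\Delta,\rho)$.

**Table 1.** The value of $\log(1/\mathcal R_n)$ under Gaussian errors, with $\ell=\log n$.

| Class | Inputs in $\mathbb R^d$ | Inputs in a ball of radius $R>\Delta$ |
|---|---|---|
| Separated | $(\Delta/\sigma)\sqrt\ell+O(\log\ell)$ | $\sim2\operatorname{artanh}(\Delta/(2R))\,\ell/\log\ell$, for $d\ge2$ |
| Linear, $0<\rho<1/2$ | $\Lambda_n+O(\log\ell)$ | of order $\ell/\log\ell$ |
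| Linear, $\rho=0$ | between $(1-o(1))\kappa\ell^{3/4}$ and $1.16\,\kappa\ell^{3/4}$ | of order $\ell/\log\ell$ |

To reach a small excess risk $\delta$, the logarithm of the required sample size is asymptotic to $(\sigma/\Delta)^2\log^2(1/\delta)$ on $\mathcal S(\Delta)$. On $\mathcal L(\Delta,\rho)$ with $\rho>0$, it is asymptotic to $(3\pi\sigma/(8\Delta))^{2/3}\log^{4/3}(1/\delta)$.

We have not found the exact constant for $\rho=0$. In that case few observations of a class fall far on the wrong side of the gap, which reduces the variance there, and the rule (3.4) does not exploit this. The exact powers of $\log n$ also remain open, as do adaptation to $\Delta$ and $\rho$ and the case of very unequal sample sizes.

## 5. Proofs

By scaling and translation, we assume that $\sigma=1$ and that $0$ is interior to $K$. We identify $\mathbb R$ with the first coordinate axis. For laws carried by this axis, the other coordinates of $Z$ are pure noise, so $\chi^2$-divergences can be computed in dimension one. We also write $\eta$ for the univariate standard normal density. It is entire and satisfies
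$$|\eta(t-x-iy)|=e^{y^2/2}\,\eta(t-x),\qquad t,x,y\in\mathbb R.\tag{5.1}$$
We put $\ell'=\ell+\log\ell$, so that $e^{-\ell'}=o(1/n)$. A *test function* is an entire function on $\mathbb C$ that is real on $\mathbb R$ and bounded on every horizontal strip.

### 5.1. Proof of Theorem 1

#### 5.1.1. Hiding an atom from both sides

In this proof, let $T=\sqrt{\ell'}$ and $p=e^{-T\Delta}$, so that $p\sim e^{-\Delta\sqrt\ell}$. Define
$$h(dx)=\frac{\Delta\,\mathbf 1_{\{|x|>\Delta\}}}{\pi|x|\sqrt{x^2-\Delta^2}}\,dx,\qquad\mu=p\,\delta_0-\cos\big(T\sqrt{x^2-\Delta^2}\big)\,h(dx).\tag{5.2}$$
The measure $h$ is a symmetric probability measure, and $h*\eta(t)\ge c/(1+t^2)$.

**Lemma 5.1.** *We have $\mu(\mathbb R)=0$ and $|\mu*\eta(t)|\le Ce^{-\ell'/2}/(1+t^2)$.*

*Proof.* Let $q(z)=\sqrt{z^2-\Delta^2}$ be the branch in the upper half-plane with $q(z)\sim z$ at infinity. The function $q(z)-z$ is bounded and has nonnegative imaginary part on $\mathbb R$. Hence $\operatorname{Im}q(z)\ge\operatorname{Im}z$. Put
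$$\Gamma(z)=\frac{i\Delta\,e^{iTq(z)}}{z\,q(z)}.$$
On $(-\Delta,\Delta)$ we have $q=i\sqrt{\Delta^2-x^2}$, so $\Gamma$ is real there, with a simple pole of residue $p$ at $0$. For $|x|>\Delta$,
$$\pi^{-1}\operatorname{Im}\Gamma(x)\,dx=\cos\big(T\sqrt{x^2-\Delta^2}\big)\,h(dx).$$
The singularities at $\pm\Delta$ are integrable, and $\Gamma(z)=O(|z|^{-2})$ at infinity.

Move a horizontal line down to the real axis, with a small indentation above $0$. For every test function $F$ and every $y>0$, this gives
$$\int F\,d\mu=-\frac1\pi\operatorname{Im}\int_{\mathbb R+iy}\Gamma(z)F(z)\,dz.$$
For $y\ge\max(1,2\Delta)$ we have $|\Gamma(x+iy)|\le Ce^{-Ty}/(1+x^2)$. Taking $F=1$ and $y\to\infty$ shows that $\mu(\mathbb R)=0$. Taking $F=\eta(t-\cdot)$ and $y=T$, we get from (5.1)
$$|\mu*\eta(t)|\le Ce^{-T^2/2}\int\frac{\eta(t-x)}{1+x^2}\,dx\le\frac{Ce^{-\ell'/2}}{1+t^2}.\qquad\square$$

Consequently,
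$$\int\frac{(\mu*\eta)^2}{h*\eta}=o(1/n).\tag{5.3}$$

#### 5.1.2. The two hypotheses

For (a), let $B_1=(1+\frac12\operatorname{sign}x)h$ and $B_2=(1-\frac12\operatorname{sign}x)h$. Consider the pairs
$$(B_1+\mu/4,\ B_2)\qquad\text{and}\qquad(B_1,\ B_2+\mu/4).$$
They consist of probability measures, because $\mu(\mathbb R)=0$ and $|\mu|\le h$ away from $0$. Their differences are $(\operatorname{sign}x)h\pm\mu/4$. These are positive on $[\Delta,\infty)$, negative on $(-\infty,-\Delta]$, and have an atom $\pm p/4$ at $0$. Both pairs thus belong to subclass (a). By (5.3) and Lemma A.1, the risk is at least $cp$.

For (b), let $\tilde h$ and $\tilde\mu$ be the copies of $h$ and $\mu$ on the second axis. Take the pairs $(h+\mu,\tilde h)$ and $(h,\tilde h+\tilde\mu)$. In each pair the two supports are at distance at least $\Delta$. Lemma A.1, with reference pair $(h,\tilde h)$, again gives the bound $cp$. $\square$

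### 5.2. Proof of Theorem 2

#### 5.2.1. Hiding an atom from one side

Let $a=0$ if $\rho>0$, and $a=4/\pi^2$ if $\rho=0$. Put $Y=\sqrt{\ell'/(1+2a)}$ and
$$z(\zeta)=\Delta+\frac{2Y}\pi(\zeta\coth\zeta-1),$$
$$V(\zeta)=\frac1\pi\Big[(\ell'+aY^2)\,\zeta+(1-a)Y^2\,(\zeta\coth^2\zeta-\coth\zeta)\Big].$$
The singularities at $0$ are removable, so both functions are holomorphic for $|\operatorname{Im}\zeta|<\pi$. Their imaginary parts are bounded on the strip $0\le\operatorname{Im}\zeta\le\pi/2$. On the real axis, $V$ is real and $z\ge\Delta$.

On the upper edge of the strip we have $\coth(s+i\pi/2)=\tanh s$. Therefore $z(s+i\pi/2)=x(s)+iy(s)$, where
$$x(s)=\Delta+\frac{2Y}\pi(s\tanh s-1),\qquad y(s)=Y\tanh s,$$
and
$$2\operatorname{Im}V(s+i\pi/2)=\ell'+y(s)^2+aY^2(1-\tanh^2s).\tag{5.4}$$
The term $y(s)^2$ will cancel the growth factor in (5.1).

For $n$ large there is a unique $\theta\in(0,1)$ with $z(i\theta)=0$, that is,
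$$1-\theta\cot\theta=\frac{\pi\Delta}{2Y}.\tag{5.5}$$
The number $V(i\theta)$ is purely imaginary, and we set $p=e^{iV(i\theta)}>0$. Let
$$\Pi(\zeta)=\frac{\theta}{\pi(\zeta^2+\theta^2)}.$$
Let $h$ now denote the image under $z$ of the probability measure $\Pi(s)\,ds$ on $\mathbb R$. It is carried by $[\Delta,\infty)$. Define a signed measure $\mu_0$ by
$$\int F\,d\mu_0=pF(0)-\int_{\mathbb R}F(z(s))\cos V(s)\,\Pi(s)\,ds.$$

For a test function $F$, apply the residue theorem to $F(z(\zeta))e^{iV(\zeta)}\Pi(\zeta)$ on the strip. This function is $O(|\zeta|^{-2})$ at infinity. Its only possible pole is $i\theta$, with residue $pF(0)/(2\pi i)$. Taking real parts,
$$\int F\,d\mu_0=-\operatorname{Re}\int_{\mathbb R+i\pi/2}F(z(\zeta))\,e^{iV(\zeta)}\,\Pi(\zeta)\,d\zeta.\tag{5.6}$$
On the upper edge, $|\Pi(s+i\pi/2)|\le C/(1+s^2)$. With $F=1$, equations (5.4) and (5.6) give $|\mu_0(\mathbb R)|\le Ce^{-\ell'/2}$. We set
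$$\mu=\mu_0-\mu_0(\mathbb R)\,h.$$
Then $\mu(\mathbb R)=0$, $\mu(\{0\})=p$, and $|\mu|\le2h$ away from $0$.

Let $U$ be a standard Cauchy variable and $v(s)=\exp(-aY^2(1-\tanh^2s)/2)$. With $F=\eta(t-\cdot)$, equations (5.1), (5.4) and (5.6) give
$$|\mu*\eta(t)|\le Ce^{-\ell'/2}\Big(\mathbb E\big[v(U)\,\eta(t-x(U))\big]+h*\eta(t)\Big).\tag{5.7}$$

#### 5.2.2. The two hypotheses

Let $\tilde x(s)$ be a point nearest to $x(s)$ in $\{|x|\ge\Delta\}$ if $\rho>0$, and in $[\Delta,\infty)$ if $\rho=0$. In both cases,
$$v(s)^2\,e^{(x(s)-\tilde x(s))^2}\le e^{\Delta^2}.\tag{5.8}$$
For $\rho>0$ this holds because $|x-\tilde x|\le\Delta$. For $\rho=0$, the inequality $s\tanh s\ge\tanh^2s$ gives
$$(x(s)-\tilde x(s))^2=\frac{4Y^2}{\pi^2}(1-s\tanh s)_+^2\le aY^2(1-\tanh^2s).$$

Let $B$ be the average of $h$ and the law of $|\tilde x(U)|$. It is carried by $[\Delta,\infty)$, and $B+\mu/4$ is a probability measure. Denote by $\check B$ and $\check\mu$ the reflections through $0$. We use (2.1) with
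$$(P_+,P_-)=(B+\mu/4,\ \check B)\qquad\text{and}\qquad(P_+,P_-)=(B,\ \check B+\check\mu/4).$$
Both hypotheses belong to $\mathcal L(\Delta,\rho)$. Their measures $\nu$ have atoms $\pm(1-2\rho)p/4$ at $0$.

As reference pair we take (2.1) with $(B,\check B)$. By symmetry it suffices to compare it with the first hypothesis. If $\rho=0$, only the first sample is perturbed, and its reference law is $B$. If $\rho>0$, both reference laws dominate $\rho(B+\check B)$. In either case, the noisy reference density of a perturbed sample is at least
$$c\,\big(\mathbb E\,\eta(t-\tilde x(U))+h*\eta(t)\big).$$
We have $\int\eta(t-x)^2/\eta(t-\tilde x)\,dt=e^{(x-\tilde x)^2}$. The Cauchy–Schwarz inequality and (5.8) then yield
$$\int\frac{\big(\mathbb E[v(U)\eta(t-x(U))]\big)^2}{\mathbb E\,\eta(t-\tilde x(U))}\,dt\le\mathbb E\Big[v(U)^2e^{(x(U)-\tilde x(U))^2}\Big]\le e^{\Delta^2}.$$
With (5.7), all the $\chi^2$-divergences in Lemma A.1 are $O(e^{-\ell'})=o(1/n)$. Hence $\mathcal R_n(\mathcal L(\Delta,\rho))\ge cp$.

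#### 5.2.3. The size of the atom

As $\theta\to0$,
$$1-\theta\cot\theta=\frac{\theta^2}3+\frac{\theta^4}{45}+O(\theta^6),\qquad\cot\theta\,(1-\theta\cot\theta)=\frac\theta3-\frac{4\theta^3}{45}+O(\theta^5).$$
Let $\theta_0^2=3\pi\Delta/(2Y)$, which is of order $\ell^{-1/2}$. By (5.5), $\theta=\theta_0(1-\theta_0^2/30+O(\theta_0^4))$. Using $(1+2a)Y^2=\ell'$, we obtain
$$\begin{aligned}\log\frac1p&=\frac1\pi\Big[(\ell'+aY^2)\theta+(1-a)Y^2\cot\theta\,(1-\theta\cot\theta)\Big]\\&=\frac{4\ell'\theta_0}{3\pi}\Big[1-\Big(\frac1{30}+\frac{1-a}{15(1+2a)}\Big)\theta_0^2+O(\ell^{-1})\Big].\end{aligned}$$
The prefactor equals $(1+2a)^{1/4}\kappa\,\ell'^{3/4}$, and $\ell'^{3/4}=\ell^{3/4}+o(1)$.

If $a=0$, the bracket is $1-3\pi\Delta/(20\sqrt{\ell'})+O(\ell^{-1})$, so $\log(1/p)=\Lambda_n+o(1)$. If $a=4/\pi^2$, the bracket is at most $1$ for $n$ large. This proves both assertions. $\square$

### 5.3. Proof of Theorem 3

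#### 5.3.1. The kernel rule

For a complex vector $w$, write $w\cdot w=\sum_jw_j^2$. Then
$$\big|\operatorname{Im}\sqrt{w\cdot w}\big|^2=\tfrac12\big(|w\cdot w|-\operatorname{Re}(w\cdot w)\big)\le\|\operatorname{Im}w\|^2.$$
With $w=(x+iy,i\Delta)\in\mathbb C^{d+1}$, this gives $|\varphi(x+iy)|\le e^{T(\|y\|+\Delta)}$. Since $T+\Delta=\sqrt\ell-1$,
$$\|\varphi^\sharp\|_\infty\le CT^{d-1}e^{T\Delta+T^2/2}\le C\ell^{(d-1)/2}e^{-\sqrt\ell}\sqrt n.$$
By (3.1), $\hat s(x)$ has mean $s(x)=\int\varphi(y-x)\,\nu(dy)$. Hoeffding's inequality gives $\mathbb P(|\hat s(x)-s(x)|>1)\le1/n$ for every $x$.

Let $r=T^{-1/2}$, and write $\mathsf B(x,r)$ for the open ball. If $x\in\operatorname{supp}\nu^+$, then $\nu^-(\mathsf B(x,\Delta))=0$, and so
$$s(x)\ge\cosh\big(T\sqrt{\Delta^2-r^2}\big)\,\nu^+(\mathsf B(x,r))-2\ge c\,e^{T\Delta}\,\nu^+(\mathsf B(x,r))-2.$$
Lemma A.2 gives $\nu^+\{x\in K:s(x)\le1\}\le Cr^{-d}e^{-T\Delta}$. Every other point of $K$ lies outside $\hat G$ with probability at most $1/n$. The same argument applies to $\nu^-$. Hence
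$$\mathbb E\,d_\nu(\hat G)\le CT^{d/2}e^{-T\Delta}+2/n\le C\ell^{d/4}e^{-\Delta\sqrt\ell}.$$

#### 5.3.2. Properties of the loss function

**Lemma 5.2.** *The function $\psi$ in (3.3) is entire of exponential type and nonnegative on $\mathbb R$. For $n$ large:*

*(i) $\|(\psi^\sharp)'\|_{L^1(\mathbb R)}\le\ell\sqrt n$;*

*(ii) $\psi(y)\le C\ell^3$ for $y\le0$;*

*(iii) $\psi(y)\ge c\,e^{\Lambda_n}$ for $|y-\Delta|\le1/\ell$.*

*Proof.* Direct integration gives
$$S(\lambda)=\frac2\pi\big[(W^2+\lambda^2)\arctan(W/\lambda)-W\lambda\big].$$
Thus $S$ extends continuously to each bank of the segment $[-iW,iW]$. By (3.3), $\operatorname{Re}S$ is the Poisson integral of $(W^2-\omega^2)_+$ in the right half-plane, and minus that integral in the left half-plane. Therefore
$$\operatorname{Re}S(i\omega\pm0)=\pm(W^2-\omega^2)_+.\tag{5.9}$$
Put $J=4W^3/(3\pi)=\ell^{3/2}/(6\pi)$. For $|\lambda|\ge2W$,
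$$|S(\lambda)|\le\frac{2J}{|\lambda|},\qquad S(\lambda)=\frac J\lambda-\frac{JW^2}{5\lambda^3}+O\Big(\frac{JW^4}{|\lambda|^5}\Big).\tag{5.10}$$
Since $S(\bar\lambda)=\overline{S(\lambda)}$, the function $\Psi$ is real on $\mathbb R$, and so $\psi\ge0$.

*(i)* Collapse the contour onto the segment. By (5.9),
$$\Psi(y)=\frac1{2\pi}\int_{-W}^WA(\omega)e^{i\omega y}\,d\omega,\qquad|A(\omega)|\le2e^{W^2-\omega^2}.$$
In particular $\Psi$ is entire of exponential type. By the Cauchy–Schwarz inequality and Plancherel's formula, for real $\xi$,
$$\|\psi'(\cdot+i\xi)\|_1\le2W\|\Psi(\cdot+i\xi)\|_2^2=\frac W\pi\int_{-W}^W|A(\omega)|^2e^{-2\omega\xi}\,d\omega.$$
For standard Gaussian $\xi$ we have $\mathbb E\,e^{-2\omega\xi}=e^{2\omega^2}$. Hence
$$\|(\psi^\sharp)'\|_1\le\frac{8W^2}{\pi}e^{2W^2}\le\ell\sqrt n.$$

*(ii)* Take as contour the segment from $iJ$ to $-iJ$, along the left bank, followed by the right half of the circle $|\lambda|=J$. On the segment, the integrand has modulus at most $1$ by (5.9). On the half-circle it has modulus at most $e^2$, by (5.10) and because $y\le0$. So $|\Psi(y)|\le5J$.

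*(iii)* Let $y\in[\Delta/2,2\Delta]$. All the estimates below are uniform in $y$. Put
$$\lambda_0=\sqrt{J/y},\qquad M=\sqrt{Jy},\qquad M'=\frac{MW^2y}{5J}.$$
The quantities $\lambda_0$ and $M$ are of order $\ell^{3/4}$, and $M'$ is of order $\ell^{1/4}$. For $|\operatorname{Re}w|\le1$, (5.10) gives
$$\Phi(w):=S(\lambda_0e^w)+y\lambda_0e^w=2M\cosh w+E(w),\qquad E(w)=-M'e^{-3w}+O(\ell^{-1/4}).$$
The function $E$ is holomorphic and real on the real axis. By Cauchy's estimates, its first three derivatives are $O(\ell^{1/4})$ for $|\operatorname{Re}w|\le1/2$. Hence $\Phi'$ has a real zero $w_0=O(\ell^{-1/2})$, and
$$\Phi(w_0)\ge2M-M'-o(1),\qquad\Phi''(w_0)=2M(1+o(1)).$$

Integrating over the circle $|\lambda|=\lambda_0e^{w_0}$, we get
$$\Psi(y)=\frac{\lambda_0e^{w_0+\Phi(w_0)}}{2\pi}\int_{-\pi}^\pi e^{\Phi(w_0+it)-\Phi(w_0)+it}\,dt.$$
Because $E'(w_0)$ is real, for $|t|\le\pi$,
$$\operatorname{Re}\Phi(w_0+it)-\Phi(w_0)=-2M(1-\cos t)\cosh w_0+O(\ell^{1/4}t^2)\le-cMt^2.$$
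Moreover, $\Phi(w_0+it)-\Phi(w_0)=-(1+o(1))Mt^2+O(M|t|^3)$. After rescaling $t$ by $\sqrt M$, dominated convergence shows that the integral is $(1+o(1))\sqrt{\pi/M}$.

Since $\lambda_0/\sqrt M\to\infty$, we have $\Psi(y)\ge e^{2M-M'}$ for $n$ large. Thus
$$\log\psi(y)\ge4M-2M'=\sqrt{\frac{8y}{3\pi}}\;\ell^{3/4}\Big(1-\frac{3\pi y}{20\sqrt\ell}\Big).$$
For $|y-\Delta|\le1/\ell$, the right-hand side is $\Lambda_n+o(1)$. $\square$

#### 5.3.3. The depth rule

Define
$$\Xi=\max_\pm\ \sup_{\|u\|=1,\ t\in\mathbb R}\Big|\int\psi^\sharp(t+\langle u,z\rangle)\,\hat P_\pm(dz)-\int\psi(t+\langle u,y\rangle)\,P_\pm(dy)\Big|.$$
Then $|\hat D_\pm-D_\pm|\le\Xi$ everywhere. By (3.1) and an integration by parts,
$$\Xi\le\frac{\|(\psi^\sharp)'\|_1}{1-2\rho}\,\max_{i=1,2}\ \sup_H\big|\hat P_i(H)-(P_i*\eta)(H)\big|,$$
where $H$ runs over half-spaces. On a class of sets of VC dimension $D$, the expected uniform deviation of an empirical measure is at most a universal constant times $\sqrt{D/n}$; see [6, Chapters 3 and 4]. Half-spaces have $D=d+1$. Lemma 5.2(i) therefore gives $\mathbb E\,\Xi\le C\ell$.

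Let $x\in\operatorname{supp}P_+$ and $r=1/\ell$. For the true direction $u$, we have $\Delta+\langle u,y-x\rangle\le0$ for all $y\in\operatorname{supp}P_-$. So $D_-(x)\le C\ell^3$ by Lemma 5.2(ii). On the other hand, Lemma 5.2(iii) and $\psi\ge0$ give
$$D_+(x)\ge c\,e^{\Lambda_n}P_+(\mathsf B(x,r)).$$
If $x\in K\setminus\tilde G$, then $D_+(x)\le D_-(x)+2\Xi$, and hence
$$P_+(\mathsf B(x,r))\le C(\ell^3+\Xi)\,e^{-\Lambda_n}.$$
Lemma A.2 yields $P_+(K\setminus\tilde G)\le C\ell^d(\ell^3+\Xi)e^{-\Lambda_n}$. The same bound holds for $P_-(\tilde G)$, using the direction $-u$. Taking expectations completes the proof. $\square$

### 5.4. Proof of Corollary 1

For $\gamma\le1$ we have $\mathcal F_\infty(Q)\subset\mathcal S((2t_0/L)^{1/\gamma})$, so the upper bound follows from Theorem 3.

For the lower bounds, let $\gamma>0$. Fix a function $s\in\Sigma(\gamma,L_\gamma)$ equal to $-1$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. If $\gamma\le1$, linear interpolation gives $L_\gamma=2$. Put
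$$\Delta=(L_\gamma t_0/L)^{1/\gamma},\qquad r=1/\ell,\qquad\tau=r^{\gamma+4},\qquad t_1=t_0(1+r^{3/2}).$$
We work in dimension one. For $d>1$, multiply all the Lebesgue densities below by a fixed bounded density in the other coordinates, supported near $0$.

Take $\mu$, $h$ and $p$ from (5.2), with $\Delta+3r$ in place of $\Delta$. The constants in Lemma 5.1 are unaffected, and still $p\sim e^{-\Delta\sqrt\ell}$. Let $k_r=r^{-1}k(\cdot/r)$, where $k$ is a smooth probability density supported in $[-1,1]$. Let $b$ be the Cauchy density conditioned on $\{|x|\ge\Delta+2r\}$. We can write
$$\tau\,\mu*k_r=\tau p\,k_r+\phi\,b,$$
where $\phi$ is smooth and vanishes on $\{|x|\le\Delta+2r\}$. Since $h([x-1,x+1])\le C/(1+x^2)$, we have $\|\phi^{(j)}\|_\infty\le C_j\tau r^{-1-j}$. In particular, $\|\phi\|_\infty\le Cr^2$ and $\phi\in\Sigma(\gamma,Cr^2)$.

Start from the Lebesgue densities $(1+\frac12\operatorname{sign}x)b$ and $(1-\frac12\operatorname{sign}x)b$. Add $\tau\mu*k_r$ to the first under one hypothesis, and to the second under the other. For both hypotheses take
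$$Q(dx)=t_1^{-1}\big(b(x)+\tau p\,k_r(x)\big)\,dx.$$
With $x_+=-\Delta-2r$ and $x_-=r$, the two functions $f-g$ agree $Q$-almost everywhere with
$$t_1\Big[s\Big(\frac{x-x_\pm}{\Delta+r}\Big)\pm\phi(x)\Big].$$
On the support of $Q$, their modulus is at least $t_1(1-Cr^2)\ge t_0$. Their Hölder constant is at most
$$t_1\big(L_\gamma(\Delta+r)^{-\gamma}+Cr^2\big)=L\big(1-\gamma r/\Delta+O(r^{3/2})\big)\le L.$$
So both pairs lie in $\mathcal F_\infty(Q)$. By Lemma 5.1 and $b*\eta(t)\ge c/(1+t^2)$, their $\chi^2$-divergences from the unperturbed pair are $o(1/n)$. Lemma A.1 gives the lower bound $c\tau p\ge c\,\ell^{-\gamma-4}e^{-\Delta\sqrt\ell}$. $\square$

### 5.5. Proof of Theorem 4

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and fix $\delta\in(0,1)$. Since $\mathcal L_R\subset\mathcal S_R$, it suffices to bound the risk from above on $\mathcal S_R$, from below on $\mathcal L_R$, and from below on $\mathcal S_R$ when $d\ge2$. We let $\delta\to0$ at the end.

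#### 5.5.1. Upper bound

Let $k$ be the integer part of $(1-\delta)\ell/\log\ell$. Lift each $y\in K$ to the two points $y^\pm=(y,\pm\sqrt{R^2-\|y\|^2})$ of the sphere of radius $R$ in $\mathbb R^{d+1}$. For $x\in K$, set
$$\varphi_x(y)=\sum_\pm\mathsf T_k(t_\pm)^2,\qquad t_\pm^2=\frac{4R^2-\|x^+-y^\pm\|^2}{4R^2-\Delta^2}=\frac{2R^2+2\langle x^+,y^\pm\rangle}{4R^2-\Delta^2}.$$
Here $\mathsf T_k(t)^2$ is a polynomial of degree $k$ in $t^2$, and the odd powers of $\sqrt{R^2-\|y\|^2}$ cancel in the sum. So $\varphi_x$ is a polynomial in $y$ of degree at most $k$. It is nonnegative on $K$, and at most $2$ on $K\setminus\mathsf B(x,\Delta)$.

If $y\in K$ and $\|y-x\|\le1/k$, then $\|x^+-y^+\|^2\le C/k$. Since $(1-\Delta^2/(4R^2))^{-1/2}=\cosh(\operatorname{artanh}(\Delta/(2R)))$, we get
$$\varphi_x(y)\ge c\,e^{2k\operatorname{artanh}(\Delta/(2R))}.$$

The bound $|\mathsf T_k(t)|^2\le4^k(1+|t|^2)^k$ gives $|\varphi_x(z)|\le C^k(1+\|z\|)^k$ on $\mathbb C^d$. Hence $\mathbb E\,\varphi_x^\sharp(Z)^2\le(Ck)^k=n^{1-\delta+o(1)}$.

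Use the rule (3.2) with $\varphi_x^\sharp(Z)$ in place of $\varphi^\sharp(Z-x)$. Argue as in Section 5.3.1, with $r=1/k$ and with Chebyshev's inequality in place of Hoeffding's. The risk is at most
$$Ck^de^{-2k\operatorname{artanh}(\Delta/(2R))}+n^{-\delta+o(1)}.$$

#### 5.5.2. Lower bounds

Let $k=\lceil(1+\delta)\ell/\log\ell\rceil$. Suppose that a signed measure $\mu$ on $K$ has total variation at most $2$ and annihilates all polynomials of degree at most $k$. Let $B$ be any probability measure on $K$. Translate both so that $B$ is centered. They are then carried by the ball of radius $2R$, and Jensen's inequality gives $B*\eta\ge e^{-2R^2}\eta$. Therefore
$$\int\frac{(\mu*\eta)^2}{B*\eta}\le e^{2R^2}\iint e^{\langle x,x'\rangle}\mu(dx)\mu(dx')\le C\sum_{j>k}\frac{(4R^2)^j}{j!}=o(1/n).\tag{5.11}$$

For $a\in(0,1)$, let $t_*=(1+a^2)/(1-a^2)=\cosh(2\operatorname{artanh}a)$. Let $l_0,\dots,l_k$ be the Lagrange polynomials at the nodes $t_j=\cos(j\pi/k)$. The sign of $l_j(t_*)$ is $(-1)^j=\mathsf T_k(t_j)$, so $\sum_j|l_j(t_*)|=\mathsf T_k(t_*)$. Put
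$$p=\frac1{\mathsf T_k(t_*)}\ge e^{-2k\operatorname{artanh}a},\qquad\mu=p\Big(\delta_{t_*}-\sum_jl_j(t_*)\delta_{t_j}\Big),\qquad B=p\sum_j|l_j(t_*)|\delta_{t_j}.$$
Then $\mu$ annihilates all polynomials of degree at most $k$. Both $B$ and $B+\mu$ are probability measures.

*The class $\mathcal L_R$.* Take $a=\sqrt{\Delta/R}$. The decreasing affine map from $[-1,1]$ onto $[\Delta,R]$ sends $t_*$ to $0$. Transport $B$ and $\mu$ by this map, and use (2.1) with $(B+\mu,\check B)$ and $(B,\check B+\check\mu)$. By (5.11) and Lemma A.1, the risk is at least $cp$.

*The class $\mathcal S_R$, $d\ge2$.* Take $a=\Delta/(2R)$. The increasing affine map from $[-1,1]$ onto $[-1,1-2a^2]$ sends $t_*$ to $1$. Transport $B$ and $\mu$ by this map. Then split the mass at each $t$ equally between the points $R(t,\pm\sqrt{1-t^2},0,\dots,0)$.

The resulting $\mu$ annihilates all polynomials of degree at most $k$ on $\mathbb R^d$. It has an atom $p$ at $x_*=(R,0,\dots,0)$. The support of $B$ is at distance at least $\Delta$ from both $x_*$ and $0$. Take
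$$P_2=(1-p/2)\delta_0+(p/2)\delta_{x_*},\qquad P_1=B+\mu\quad\text{or}\quad P_1=B.$$
Both pairs lie in $\mathcal S_R(\Delta)$, and $\nu(\{x_*\})=\pm p/2$. By (5.11) and Lemma A.1, the risk is again at least $cp$. $\square$

## Appendix

The first lemma is a form of Le Cam's two-point method.

**Lemma A.1.** *Let $(P_1^0,P_2^0)$ and $(P_1^1,P_2^1)$ belong to $\mathcal F$, with differences $\nu_0$ and $\nu_1$. Suppose that there is a reference pair of probability measures $(B_1,B_2)$ such that*
$$\int\frac{(P_i^j*\eta-B_i*\eta)^2}{B_i*\eta}=o(1/n),\qquad i=1,2,\quad j=0,1.$$
*All these measures may depend on $n$. Then $\mathcal R_n(\mathcal F)\ge(\frac12-o(1))\,(\nu_0^+\wedge\nu_1^-)(K)$.*

*Proof.* Under either hypothesis, the $\chi^2$-divergence of the law of the data from the reference law is at most $(1+o(1/n))^{2n}-1=o(1)$. The two laws of the data are therefore at total variation distance $o(1)$. Let $m=\nu_0^+\wedge\nu_1^-$. For any classifier,
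$$\mathbb E_0\,d_{\nu_0}(\hat G)+\mathbb E_1\,d_{\nu_1}(\hat G)\ge\mathbb E_0\,m(K\setminus\hat G)+\mathbb E_1\,m(\hat G)\ge(1-o(1))\,m(K).\qquad\square$$

**Lemma A.2.** *For every finite measure $m$, every $r\in(0,1]$ and every $t>0$,*
$$m\{x\in K:m(\mathsf B(x,r))\le t\}\le Cr^{-d}\,t,$$
*where $C$ depends only on $K$ and $d$.*

*Proof.* Partition $K$ into at most $Cr^{-d}$ cells of diameter less than $r$. A cell that contains a point $x$ of the set is included in $\mathsf B(x,r)$, so its mass is at most $t$. $\square$
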